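# Crowdsourcing with Arbitrary Pairwise Constraints: When Do Annotations Make Them Tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assigning $N$ data to $K\ge3$ classes subject to pairwise constraints is NP-hard. This work asks when annotations remove that hardness. The constraints may have any structure and any degree, provided that the true labels satisfy them and that they are fixed before the annotations are drawn. If each true label is revealed independently with probability $\delta>1-1/(K-1)$, a labeling that satisfies all constraints is found in polynomial time with high probability. Unless NP = RP, this threshold is exact when constraints may forbid individual pairs of classes. The converse extends to every Dawid–Skene crowd whose Bhattacharyya sum exceeds one. For fixed $K$ and fallible annotators of a fixed informative type, one round with $O(\sqrt{\ln N\ln\ln N})$ annotations per datum on average is shown to suffice.

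## 1 Introduction

Crowdsourced labels are often accompanied by side information. Label constraints fix the classes of some data, while pairwise constraints restrict the classes that two data can take together. Traganitis and Giannakis [1] incorporate both kinds in a variational Bayes algorithm. Pairwise constraints enter through a soft penalty, whose weight is tuned to make the number of violated constraints small. In their tests with randomly chosen pairs, some violations remain.

Bringing this number to zero is NP-hard in general, because cannot-link constraints encode graph coloring [2]. That argument, however, ignores the annotations, which carry information about a labeling that violates nothing. With order $\ln N$ annotators per datum, the crowd alone gets every label right and the difficulty disappears. The question is whether much less information suffices for *every* set of constraints, even though many labels then remain unknown and many labelings remain feasible.

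The contributions are as follows. (i) Thm. 1 gives a polynomial-time algorithm for arbitrary pairwise constraints, once a random fraction $\delta>1-1/(K-1)$ of the labels is known. In particular, any 3-colorable graph can be 3-colored efficiently from a random 51% of any one of its colorings. (ii) Thm. 2 shows that this threshold is exact for general pairwise constraints unless NP = RP, and gives a hardness condition for any crowd. (iii) Thm. 3 and its corollary treat annotators who can always be wrong, with $O(\sqrt{\ln N\ln\ln N})$ annotations per datum on average. No result needs a bound on the degree, uniqueness of the solution, or a good initialization.

**Notation.** Bold letters denote vectors, $[K]:=\{1,\dots,K\}$, and $\mathrm{TV}$ is total variation distance. The distance from a set to a node of a digraph is the length of a shortest directed path from the set to that node.

## 2 Problem formulation and preliminaries

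Datum $n\in[N]$ has an unknown label $y_n\in[K]$. Under the Dawid–Skene model [3], annotator $m$ responds with probability $\mu_m$, and then reports class $k'$ for a datum of class $k$ with probability $\gamma^{(m)}_{k,k'}$. Given the labels, all responses are independent. Let $z_n$ collect the responses for datum $n$, and let $P_k$ be its pmf when $y_n=k$. These pmfs are known, and are called the *crowd*. *Label constraints at rate $\delta$* correspond to an annotator with identity confusion matrix and $\mu_m=\delta$.

A pair $(n,k)$ is a *candidate*. It is *true* if $k=y_n$, and *false* otherwise. A constraint set $\mathcal C$ is a set of *conflicts*, each joining two candidates of different data. A labeling is *feasible* if no two of its candidates conflict. A cannot-link constraint joins $(n,k)$ to $(n',k)$ for all $k$, and a must-link constraint joins $(n,k)$ to $(n',k')$ for all $k\ne k'$. Every other hard pairwise constraint can be written in the same way.

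Throughout, $\mathcal C$ and a feasible $\mathbf y$ are arbitrary, and the responses are drawn afterwards. The results therefore hold under every prior on feasible labelings. The task is to find a feasible labeling, given $\mathcal C$ and the responses.

The *blockers* of a false candidate are the data whose true candidate conflicts with it. They are unknown to the algorithms and appear only in the analysis.

### 2.1 Prior works

The error bounds of [1] assume an accurate initialization and do not address feasibility. For constraint satisfaction with noisy advice, improved approximation ratios are given in [4,5]. A random subset of a satisfying assignment is used in [6] to speed up exponential-time algorithms.

The closest analysis is that of the PPSZ algorithm [7] and its multiclass version [8]. If the solution is unique, every false candidate has a blocker. The resulting critical clause trees die out under random revelation when $(K-1)(1-\delta)<1$, so the threshold value of Thm. 1 is implicit there. With many solutions, the missing labels are no longer implied by the revealed ones. The extensions of PPSZ to that case [8,9] bound the success probability of an exponential-time search, and do not complete a random part of a prescribed solution in polynomial time.

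Several tools are borrowed. The closed labelings of Sec. 3 are the autarkies of Monien and Speckenmeyer [10]. The algorithm of Sec. 4 is a biased relative of Schöning's random walk [11]. The converse combines alternating paths, which govern the Bhattacharyya threshold for planted matchings [12], with the secret sharing of Goldreich, Micali and Wigderson [13], used as in [14]. Protecting a computation against leakage rates near one by means of large gates goes back to [15].

## 3 Crowdsourcing with label constraints

This section uses only what the responses rule out with certainty. The *list* of datum $n$ is $\mathcal L_n:=\{k:P_k(z_n)>0\}$, which always contains $y_n$. The datum is *settled* if $|\mathcal L_n|=1$. A candidate $(n,k)$ of an unsettled datum is *live* if $k\in\mathcal L_n$ and it conflicts with no label of a settled datum. True candidates of unsettled data are always live.

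### 3.1 Peeling closed labelings

Let $\mathcal R$ be the set of data that are still unlabeled. A labeling of a nonempty set $\mathcal S\subseteq\mathcal R$ by live candidates is *closed* if it has no internal conflict, and no conflict with any live candidate of $\mathcal R\setminus\mathcal S$. A closed labeling may be wrong, but adopting it takes no option away from the remaining data.

**Algorithm 1.** *Input:* constraints $\mathcal C$, responses, size limit $\ell$.

1. Label the settled data, and let $\mathcal R$ contain all others.
2. While $\mathcal R\neq\emptyset$, find a closed labeling of at most $\ell$ data, adopt it, and remove those data from $\mathcal R$. Report failure if there is none.

The search in step 2 starts from each live candidate in turn. Whenever a chosen candidate conflicts with a live candidate of a further datum in $\mathcal R$, it branches over the live candidates of the first such datum. A branch is abandoned if it has an internal conflict or more than $\ell$ data. If a closed labeling of size at most $\ell$ exists, the branch that follows it never leaves its domain, and so ends in a closed labeling. The search takes time $K^{\ell}\,\mathrm{poly}(N,K)$, whatever the degrees.

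### 3.2 Performance analysis

Define
$$
\lambda:=\max_k\mathbb E\big[|\mathcal L_n|-1\mid y_n=k\big],\qquad 
\omega:=\max_k\Pr\big(|\mathcal L_n|>1\mid y_n=k\big),\qquad 
\kappa:=\lambda\max_{j\ge1}j\omega^{j-1},
$$
where $j$ ranges over integers. Note that $\kappa=\lambda$ when $\omega\le1/2$.

**Theorem 1.** *Fix $K$ and a crowd with $\kappa<1$. There is $\ell=O(\ln N)$ such that, for every $\mathcal C$ and every feasible $\mathbf y$, Alg. 1 runs in polynomial time, and with probability at least $1-1/N$ returns a feasible labeling that respects all lists.*

The exponent of the running time depends on $K$ and the crowd. All proofs are in Appendix A.

The converse is governed by the *Bhattacharyya sum*
$$
\beta:=\frac1K\sum_{k}\sum_{k'\ne k}\sum_z\sqrt{P_k(z)P_{k'}(z)} .
$$
Call a crowd *sufficient* if some randomized polynomial-time algorithm finds a feasible labeling with probability at least $1/2$, for every $\mathcal C$ and every feasible $\mathbf y$.

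**Theorem 2.** *Assume NP $\ne$ RP, and fix $K$ and a crowd with rational parameters.*

*(a) If $\beta>1$, the crowd is not sufficient.*

*(b) Suppose that the crowd consists of label constraints at rate $\delta$, and that some integer $L$ satisfies $(L-1)(1-\delta)>1$ and $K\ge7L^4+1$. Then the crowd is not sufficient even if $\mathcal C$ contains only cannot-link constraints.*

For label constraints, $\omega=1-\delta$ and $\lambda=\beta=(K-1)(1-\delta)$. If $K\ge3$, then $\lambda<1$ forces $\omega<1/2$, so the two theorems meet.

**Corollary 1.** *Let $K\ge3$. For general pairwise constraints, label constraints at a rational rate $\delta$ are sufficient if $\delta>1-\frac1{K-1}$. Unless NP = RP, they are not sufficient if $\delta<1-\frac1{K-1}$.*

For must-link and cannot-link constraints alone, the required rate lies between $1-O(K^{-1/4})$ and $1-1/(K-1)$, again unless NP = RP.

Thm. 2(a) also applies to very accurate annotators. A single annotator who always responds, and errs uniformly with probability $\varepsilon$, has $\beta=2\sqrt{(K-1)\varepsilon(1-\varepsilon)}+(K-2)\varepsilon$. With 20 classes, labels that are 99% accurate therefore leave the problem hard.

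## 4 Crowdsourcing with fallible annotators

If all entries of the confusion matrices are positive, no response rules out a class and Alg. 1 gains nothing. This section uses estimates $\hat y_n$ computed from $z_n$, such as the maximum likelihood ones, together with label constraints at a small rate. Corollary 2 then obtains the label constraints from the crowd itself.

Here a datum is settled if it has a label constraint. A candidate of any other datum is live if it conflicts with no settled label.

**Algorithm 2.** *Input:* constraints $\mathcal C$, settled labels, estimates $\hat y_n$, exploration rate $\xi$.

1. Label the settled data, and leave all others unlabeled.
2. While some datum is unlabeled, let the first such datum $n$ *fire*:
   - Draw a class $k$, taking each $k\ne\hat y_n$ with probability $\xi$, and $\hat y_n$ otherwise.
   - If $(n,k)$ is live, give $n$ the label $k$ and erase every label that conflicts with it.

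The labels held at any time are free of conflicts, so the output is feasible.

### 4.1 Performance analysis

**Theorem 3.** *Let label constraints have rate $\delta$, and set $d:=\lceil\ln(KN^2)/\delta\rceil$, $b:=Kd$ and $s:=\sqrt{\ln N\ln b}$. Assume that $b\le N$, and that $\Pr(\hat y_n\ne k\mid y_n=k)\le e^{-8s}$ for all $n,k$. For the rate $\xi$ in (1) below, every $\mathcal C$ and every feasible $\mathbf y$, there is an event $\mathcal E$ of the responses, of probability at least $1-2/N$, on which Alg. 2 stops after an expected $N^{O(1)}$ firings. The fraction $F$ of wrong labels in its output satisfies $\mathbb E[F\,\mathbf 1_{\mathcal E}]\le2e^{-s}$.*

### 4.2 Allocating annotators

Consider independent annotators who always respond and share a fixed confusion matrix with distinct rows. With $M$ of them, the maximum likelihood estimate errs with probability at most $Ke^{-cM}$ for some $c>0$.

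Assign $C\sqrt{\ln N\ln\ln N}$ annotators to every datum, for a large constant $C$. Select each datum independently with probability $\delta=1/\ln N$, and assign $C\ln N$ further annotators to the selected data. With probability at least $1-1/N$ all selected data are labeled correctly, and they can serve as label constraints. Since $\ln b=O(\ln\ln N)$, Thm. 3 gives the following.

**Corollary 2.** *Fix $K$ and such an annotator type. One round with $O(\sqrt{\ln N\ln\ln N})$ annotations per datum on average, allocated without looking at $\mathcal C$, suffices to find a feasible labeling with $o(N)$ errors, in polynomial time and with probability $1-o(1)$.*

## 5 Conclusions

Random label constraints remove the NP-hardness of general pairwise constraints at the exact rate $1-1/(K-1)$. Fallible annotators remove it with far fewer than the order $\ln N$ annotations per datum that make every crowd label correct.

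The threshold for fallible annotators is not determined here. For annotators whose Bhattacharyya coefficients stay bounded away from zero, Thm. 2 requires order $\ln K$ of them per datum, while the bound of Corollary 2 grows with $N$. The exact rate for cannot-link constraints alone is also open. Finally, the results concern feasibility rather than the computation of posteriors, and they do not cover constraints selected after the responses are seen.

## Appendix A. Technical proofs

### A.1 Supporting lemmata

Lemma 1 supports Thm. 1, Lemmata 2 and 3 support Thm. 2, and Lemma 4 supports Thm. 3.

Let $\mathcal D$ be the digraph on the unsettled data with an arc $n\to n'$ whenever $n'$ is a blocker of a live false candidate of $n$.

**Lemma 1.** *If $\kappa<1$, there is $\ell=O(\ln N)$ such that, with probability at least $1-1/N$, at most $\ell$ data are reachable in $\mathcal D$ from any one datum.*

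*Proof.* Fix a starting datum, reveal its list, and suppose that it is unsettled. Call it discovered, and put the false candidates of its list in a queue.

A *test* removes one candidate from the queue. Let $\mathcal T$ be the set of its undiscovered blockers. Reveal only whether all members of $\mathcal T$ are unsettled, which holds exactly when the candidate is live. If so, discover them, reveal their lists, and add the false candidates of those lists to the queue. Every reachable datum is eventually discovered, and each discovered datum causes at least one test.

The past constrains the undiscovered data only through failed tests. Each of these says that some set contains a settled datum, which is a decreasing event in the independent indicators of being unsettled. By Harris' inequality [16], an increasing and a decreasing event under a product measure are nonpositively correlated. Hence the test succeeds with conditional probability at most $\prod_{v\in\mathcal T}\omega_v$, where $\omega_v:=\Pr(|\mathcal L_v|>1)$. Given success, the lists in $\mathcal T$ are independent, each conditioned only on being unsettled.

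Let $j=|\mathcal T|$, and let $X$ be the number of candidates that the test adds. Given the past,
$$
\mathbb E X\le\sum_{v\in\mathcal T}\mathbb E\big[|\mathcal L_v|-1\big]\prod_{v'\in\mathcal T\setminus\{v\}}\omega_{v'}\le\kappa .
$$
Moreover $X\le Kj$, and $X\neq0$ with probability at most $\omega^j$, where $\omega\le\lambda<1$. For small $a>0$, the quantity $\mathbb E[X^2e^{aX}]$ is therefore bounded uniformly in $j$, and $\mathbb Ee^{aX}\le1+a\kappa+O(a^2)$. So there are constants $a,c>0$ with $\mathbb Ee^{a(X-1)}\le e^{-c}$ given the past.

Set $X_i=0$ once the queue is empty. More than $\ell$ tests require $K+\sum_{i\le\ell}X_i>\ell$, which has probability at most $e^{aK-c\ell}$. Take $\ell=\lceil(aK+2\ln N)/c\rceil$ and a union bound over starting data. ∎

Call a system of equations over $\mathbb F_2$ *simple* if each variable occurs in at most three equations, and each equation has the form
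$$
xx'+x''=1,\qquad x+x'=0,\qquad\text{or}\qquad xx'=0
$$
in distinct variables. These forms express NAND gates, copies and an accepting output gate, so satisfiability of simple systems is NP-hard.

**Lemma 2.** *Given a simple system and $m\ge1$, introduce $m$ parties per variable. One can define a set of at most $2^{O(m)}$ rows for each party, and compatibility conditions between pairs of parties whose variables are distinct and share an equation, such that the following hold.*

*(i) Pairwise compatible rows, one per party, yield a solution of the system.*

*(ii) Every solution induces a random choice of compatible rows with the following property. Given any set of hidden parties that includes a party of each variable, the rows of the other parties can be sampled in polynomial time without knowing the solution.*

*Proof.* Party $(x,i)$ holds a share $x_i$, and the value of $x$ is $\sum_ix_i$. The following bits are introduced separately for each equation.

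- If the equation contains $xx'$, party $(x,i)$ holds bits $u_{ij}$ and party $(x',j)$ holds bits $v_{ij}$, for $i,j\in[m]$. Compatibility requires $u_{ij}+v_{ij}=x_ix'_j$.
- Any two parties $p,p'$ of different variables of the equation each hold a copy of a bit $w_{pp'}$. Compatibility requires the copies to agree.

Set $t_{(x,i)}:=\sum_ju_{ij}$ and $t_{(x',j)}:=\sum_iv_{ij}$. For a party $p$ of a variable that occurs linearly, let $t_p$ be its share. Let $c_p$ be the right-hand side of the equation for one designated party, and zero for the others.

A *row* of $p$ is a setting of its $O(m)$ bits such that $t_p+\sum_{p'}w_{pp'}=c_p$ in each of its equations. Summing these parity conditions over $p$ cancels the bits $w$ and gives the original equation. This proves (i).

Given a solution, draw the shares uniformly subject to their sums, and draw all $u_{ij}$ uniformly. This determines the $v_{ij}$. Then draw the bits $w$ uniformly subject to the parity conditions. This is possible, because on a connected graph any node parities with sum zero are realized by some edge bits.

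Since each variable has a hidden party, the exposed shares are independent and uniform. Given all shares, an exposed $u_{ij}$ or $v_{ij}$ whose partner is hidden is uniform. If both are exposed, their sum depends only on exposed shares. So the joint law of these bits does not depend on the solution.

The hidden parties of an equation span a connected graph, because they belong to at least two variables. Hence every setting of the exposed bits $w$ that meets the parity conditions of the exposed parties has the same positive number of completions. These bits are thus uniform on a known affine space, which proves (ii). ∎

A *gadget* consists of $J+1$ data and $J$ *seats*, each seat having $K$ ports. The first $\lceil\rho J\rceil$ data are *terminals*, for a constant $\rho\in(0,1)$. A terminal that takes class $K$ is said to *stand*. An injective *wiring* maps every other candidate to a port, and thereby to a seat. Candidates of different data conflict if they have the same seat.

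In any feasible labeling some terminal stands, by the pigeonhole principle. A *seating* is a feasible labeling in which exactly one terminal stands, so that all seats are occupied.

**Lemma 3.** *Let $\beta>1$. After renumbering the classes, there are $\rho,\theta>0$, depending only on the crowd, with the following property. For every $A\ge2$ one can sample a wiring, a seating and responses to that seating, and decide an event $\mathcal H$ of these, all in time $\mathrm{poly}(A)$, such that $\Pr(\mathcal H)\ge\theta$ and*
$$
\Pr(\mathcal H\text{ holds and }v\text{ stands}\mid\text{wiring, responses})\le1/A\qquad\text{for every terminal }v .
$$

*Proof.* Choose $\rho$ with $(1-\rho)\beta>1$. Renumber the classes so that some response $z^\circ$ has $P_1(z^\circ)P_K(z^\circ)>0$.

*Sampling.* Choose the standing terminal uniformly. Give the other terminals uniform classes in $[K-1]$, and the nonterminals uniform classes in $[K]$. Wire the $J$ true candidates of the nonstanding data uniformly to ports of distinct seats. Wire the remaining candidates that need a port uniformly to the unused ports. There are enough of these once $\rho J\ge K$.

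The resulting pair (wiring, seating) is uniform over all such pairs. Hence, given the wiring and the responses, the posterior $\pi$ on seatings is proportional to the likelihood.

A *shift* of length $\ell$ changes the classes of $\ell$ distinct data. The standing datum takes the seat of a second datum, which takes the seat of a third, and so on, until the last datum stands. The result is another seating. Regard the wiring as a bipartite multigraph between data and seats. Let $\mathcal H$ be the event that

- the ball of radius $2\ell$ around the standing datum is a tree, and
- at least $A$ shifts of length $\ell$ do not decrease the likelihood.

*The conditional bound.* Fix a terminal $v$. Each seating $\mathbf y$ in which $v$ stands and $\mathcal H$ holds has at least $A$ distinct shifted seatings $\mathbf y'$ with $\pi(\mathbf y')\ge\pi(\mathbf y)$. A given $\mathbf y'$ arises from at most one such $\mathbf y$. Indeed, the path from its standing datum to $v$ within the tree is unique, and this path and $\mathbf y'$ determine $\mathbf y$. Summing over these $\mathbf y$ gives $A\sum\pi(\mathbf y)\le1$.

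*The probability of $\mathcal H$.* Expose the ball edge by edge. This takes $K^{O(\ell)}$ draws without replacement from pools of size $\Omega(J)$. So, up to an error $K^{O(\ell)}/J$ in total variation, the ball is a tree, and the data reached by following false candidates to the occupants of their seats are independent. Each is a nonterminal of uniform class with probability $1-\rho$, and is otherwise a terminal of uniform class in $[K-1]$.

Let $Y:=\ln\big(P_{k'}(z)/P_k(z)\big)$, where $(k,k')$ is a uniform pair of distinct classes and $z\sim P_k$. Then $\mathbb Ee^{Y/2}=\beta/(K-1)$. Under the law tilted by $e^{Y/2}$, the variable $Y$ is bounded, and it is symmetric because $k$ and $k'$ can be exchanged. Let $S_q$ be a sum of $q$ independent copies. Under the tilted law, $S_q$ lies in $[0,O(\sqrt q)]$ with probability at least $1/4$. Undoing the tilt gives
$$
\Pr(S_q\ge0)\ge\Big(\frac{\beta}{K-1}\Big)^{q}e^{-O(\sqrt q)} .
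$$
From a nonterminal, count the paths of $q$ steps through nonterminals whose class changes have a nonnegative total log-likelihood ratio. Their expected number is
$$
\nu=\big((K-1)(1-\rho)\big)^q\Pr(S_q\ge0)\ge\big((1-\rho)\beta\big)^qe^{-O(\sqrt q)},
$$
which exceeds one for a suitable constant $q$. Concatenating such paths defines a supercritical Galton–Watson process with bounded offspring. By the Paley–Zygmund inequality, its generation $t$ has at least $\nu^t/2$ members, with probability bounded below uniformly in $t$.

It remains to attach the two ends. With constant probability, the standing datum has response $z^\circ$ and its class 1 leads to a nonterminal, where the process starts. Independently and with constant probability, each member of generation $t$ has a class change with $Y\ge0$ that leads to a terminal of class 1 and response $z^\circ$. The likelihood ratios at the two ends cancel.

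Hence there is a constant $\theta>0$ such that, with probability at least $2\theta$, there are $\Omega(\nu^t)$ suitable shifts of length $\ell=qt+3$. Take $t=O(\ln A)$ so that their number is at least $A$. Then take $J=K^{O(\ell)}=\mathrm{poly}(A)$ so that the exposure error is below $\theta$. ∎

In the setting of Thm. 3, define
$$
r:=\Big\lceil\sqrt{\ln N/\ln b}\,\Big\rceil,\qquad g:=r+2,\qquad h:=2rb^{g},\qquad \xi:=\frac1{4h(2b)^{g}} .\tag{1}
$$
Since $1\le\ln b\le\ln N$, one has $s\le r\ln b\le2s$, $rs\ge\ln N$ and $\ln h\le6s$.

Let $\mathcal G$ be the digraph with an arc $n\to n'$ whenever $n'$ is a blocker of a false candidate of $n$ that has at most $d$ blockers. It does not depend on the responses, and its out-degrees are at most $b$.

Call $n$ *bad* if $\hat y_n\neq y_n$. The *cluster* $\mathcal B(n)$ is the smallest set that contains $n$ and every bad datum within distance $g$ of that set in $\mathcal G$.

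**Lemma 4.** *With probability at least $1-2/N$, every live false candidate has at most $d$ blockers, and every cluster has at most $r$ members.*

*Proof.* A candidate with more than $d$ blockers is live with probability at most $(1-\delta)^d\le1/(KN^2)$, and there are $KN$ candidates.

At most $h$ data lie within distance $g$ of a set of at most $r$ data. If $|\mathcal B(n)|>r$, there is a sequence of $r$ distinct bad data, each within distance $g$ of the set formed by $n$ and its predecessors in the sequence. The probability of this for some $n$ is at most $N(he^{-8s})^r\le Ne^{-2rs}\le1/N$. ∎

### A.2 Proof of Theorem 1

Take $\ell$ from Lemma 1, and assume that its conclusion holds. Let $\mathcal R$ be any nonempty set of unsettled data. The subgraph of $\mathcal D$ induced on $\mathcal R$ has a strongly connected component $\mathcal S$ that no arc from $\mathcal R\setminus\mathcal S$ enters. All members of $\mathcal S$ are reachable from one of them, so $|\mathcal S|\le\ell$.

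The true labeling of $\mathcal S$ is closed. Its candidates are live and do not conflict with each other. A live candidate of $\mathcal R\setminus\mathcal S$ that conflicted with one of them would be false, and would give an arc into $\mathcal S$. Thus Alg. 1 never fails, whichever closed labelings it adopted before.

Adopted labels are live, so they respect the lists and the settled labels. By closedness, they conflict with no label adopted later. The output is therefore feasible, and the running time is $K^{\ell}\,\mathrm{poly}(N)=N^{O(1)}$. ∎

### A.3 Proof of Theorem 2

*Part (a).* Take a simple system with $V$ variables. Apply Lemma 2 with $m=\lceil\ln(8V)/\theta\rceil$, and let $Q=2^{O(m)}=\mathrm{poly}(V)$ bound the number of rows of a party. Give each party an independent gadget from Lemma 3, with $A=Q(8mV)^2$.

Attach to each terminal a row of its party. Let the standing candidates of two terminals conflict if their rows are incompatible. In any feasible labeling, each gadget has a standing terminal. Choosing one per gadget gives compatible rows, and hence a solution of the system.

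Suppose that the system has a solution. In the *real experiment*, draw compatible rows $\alpha_p$ as in Lemma 2(ii). Attach $\alpha_p$ to the terminal that stands in the sampled seating of party $p$, and attach independent uniform rows to all other terminals. The seatings together form a feasible labeling. Given this labeling, the responses are independent of the constraints. So an algorithm that witnesses sufficiency succeeds with probability at least $1/2$.

Call a party *hidden* if $\mathcal H$ holds in its gadget. In the *simulated experiment*, the standing terminal of each hidden party also receives a uniform row.

To compare the two experiments, fix a party, its row $\alpha_p$, its wiring and its responses. Let $\eta$ be the conditional probability of $\mathcal H$. Given $\mathcal H$ as well, terminal $v$ stands with some probability $a_v\le1/(A\eta)$. If the party has $Q_p$ rows, the $\chi^2$-divergence of the real attached rows from independent uniform rows is
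$$
(Q_p-1)\sum_va_v^2\le\frac{Q}{A\eta}.
$$
Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, this party contributes at most
$$
\mathbb E\Big[\frac\eta2\sqrt{\frac{Q}{A\eta}}\Big]\le\frac12\sqrt{\frac QA}
$$
to the distance between the inputs of the algorithm. The gadgets are independent given the rows $\alpha_p$, and there are $mV$ parties. So the total distance is at most $1/16$.

Every variable has a hidden party, except with probability $V(1-\theta)^m\le1/8$. In that case Lemma 2(ii) lets one run the simulated experiment in polynomial time without a solution. Running the algorithm on it yields a solution with probability at least $1/2-1/16-1/8>1/4$. Solutions can be verified, so NP = RP.

*Part (b).* Use the construction above with $L$ classes, for which $\beta=(L-1)(1-\delta)>1$. It will be recoded with $K$ classes, called colors.

Each variable shares equations with at most six others. So seven disjoint palettes of $L^4$ colors can be assigned to the variables, with different palettes for variables of a common equation. In each gadget, color the seats greedily from the palette of its variable, so that seats within distance four in the wiring have different colors. Reserve one further color for standing. Each candidate now has a color, namely that of its seat or the standing color.

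Put a cannot-link constraint between any two data that have conflicting candidates. Add $K$ mutually cannot-linked anchor data, one per color. Cannot-link each datum to the anchors whose colors belong to none of its candidates.

Conflicting candidates have equal colors. So any feasible coloring gives a feasible labeling, after the colors are renamed according to the anchors.

Conversely, the seatings of the real experiment give a feasible coloring. Two linked data of one gadget either occupy distinct seats within distance four, or exactly one of them stands. Two linked data of different gadgets use different palettes. They do not both stand, because their rows are incompatible.

Finally, label constraints on colors can be generated from label constraints on classes. So the reduction of part (a) applies. ∎

### A.4 Proof of Theorem 3

Let $\mathcal E$ be the event of Lemma 4, and fix responses in $\mathcal E$. Let $\mathcal W$ be the set of unsettled data that do not currently hold their true label.

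A firing that draws the true class removes the firing datum from $\mathcal W$. It adds nothing to $\mathcal W$, because it erases only false labels. A firing that draws a false class adds at most $d$ data, all of them out-neighbors of the firing datum in $\mathcal G$.

Let $\mathcal N(n)$ be the set of data within distance $g$ of $\mathcal B(n)$. It has at most $h$ members, and its bad members all lie in $\mathcal B(n)$.

Partition $\mathcal W$ into *groups*, each with a fixed root. Initially, every unsettled datum is the root and only member of its own group. Suppose that a member of a group with root $n$ fires and adds $v$ to $\mathcal W$. If $v\in\mathcal N(n)$, then $v$ joins that group. Otherwise $v$ becomes the root of a new *child* group. A datum leaves its group when it leaves $\mathcal W$.

*Firings of a group.* At any time, a group has at most $h$ members, of which at most $r$ are bad. Given the past, the next draws of all its members are true with probability at least
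$$
\xi^r(1-K\xi)^h\ge\xi^r/2 .
$$
In that case the group fires at most $h$ more times, since only its own false draws can add members to it. Splitting its firings into blocks of $h+1$ shows that their expected number, given the past at its creation, is at most $4h\xi^{-r}$.

*Children of a group.* For a group with root $n$, define weights as follows. Set $\phi(v):=0$ on $\mathcal B(n)$, and $\phi(v):=1$ outside $\mathcal N(n)$. Set $\phi(v):=(2b\xi)^{g+1-j}$ if $v$ is at distance $j\in[g]$ from $\mathcal B(n)$. Let $\Phi$ be the total weight of the current members, plus the number of children so far. Initially $\Phi=0$.

Suppose that a member $v\notin\mathcal B(n)$ fires. It is not bad, and each of its out-neighbors has weight at most $\phi(v)/(2b\xi)$. The expected change of $\Phi$ is therefore at most
$$
-(1-K\xi)\phi(v)+Kd\,\xi\,\frac{\phi(v)}{2b\xi}\le0 .
$$
A firing in $\mathcal B(n)$ increases $\Phi$ by at most $b(2b\xi)^g$. Hence the expected number of children, given the past at the creation of the group, is at most
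$$
4h\xi^{-r}\cdot b(2b\xi)^{g}=4hb(2b)^g\xi^2=b\xi\le\tfrac12 .
$$

*Running time.* Summing over generations, the expected number of groups is at most $2N$. The expected number of firings is then at most $8Nh\xi^{-r}=Nb^{O(r^2)}$. This is $N^{O(1)}$, because $r^2\ln b\le4\ln N$.

*Accuracy.* At termination, each wrongly labeled datum belongs to a group, and each group has at most $h$ members. An initial group ends empty if its root is not bad and its first draw is true. The expected number of noninitial groups is at most $2Nb\xi$. Averaging over the responses gives
$$
\mathbb E[F\,\mathbf 1_{\mathcal E}]\le h\big(e^{-8s}+K\xi+2b\xi\big)\le e^{-2s}+(2b)^{-r}\le2e^{-s}. \qquad∎
$$
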